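\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Fil}{\mathbb{F}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\tg}{\tilde{g}_K}
\newcommand{\tN}{\widetilde{N}}
\newcommand{\hpi}{\hat{\pi}}

\title{A pathwise proof of the Junca--Serrano verification theorem\\
for utility maximization in pure-jump markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the sufficient condition for optimal investment and
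consumption found by Junca and Serrano. As in their theorem, the market is driven by
a non-explosive marked point process with an intensity, portfolios obey a convex
constraint, and the drift of wealth contains a concave margin term. We observe that
the hypotheses make the solution of their backward equation and the deflated wealth
of the candidate policy satisfy the same linear ordinary differential equation
between jumps, with the same multipliers at jumps. The one computation involved
consists in adding two growth rates, and it also yields the budget constraint.
Neither It\^o's formula nor a uniqueness theorem for stochastic differential
equations is used.
\end{abstract}

\section{Introduction}

The aim of this note is to simplify the proof of the main result of Junca and Serrano
\cite[Theorem 4.5]{JS}. That result concerns an investor who consumes and trades a
stock driven by a marked point process, subject to a convex constraint and to
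frictions such as a spread between borrowing and lending rates. To a dual variable it
attaches a state-price density $H$ and the solution $(Y,\beta)$ of a linear backward
equation. If a portfolio attains a certain convex conjugate and its jumps match
$\beta$, then it is optimal and its wealth is $Y/H$.

The theorem belongs to the duality method of He and Pearson \cite{HP}, Karatzas et al.\
\cite{KLSX} and Cvitani\'c and Karatzas \cite{CK}, in the form given to it by Cuoco
and Liu \cite{CL} for nonlinear wealth dynamics.

The proof in \cite{JS} rests on three computations in stochastic calculus. The first
differentiates $HV$, where $V$ is a wealth process, and gives the budget constraint.
The second applies It\^o's formula to $1/H$. The third differentiates $Y/H$, whose
drift and jump terms are then matched with those of the wealth equation. L\'opez and
Serrano \cite[Theorem 3.7]{LS} had used the same scheme for linear dynamics, crediting
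Michelbrink and Le \cite{ML}, and the computations for $1/H$ and $Y/H$ recur in the
jump-diffusion model of \cite{SC}. Junca and Serrano later published a verification
theorem for semimartingale models \cite{JS2}. We have seen only its abstract, and we
do not treat that setting.

Our approach removes the second and third computations and reduces the first to an
addition. Both $V$ and $H$ solve a linear differential equation between jumps and are
multiplied by a factor at each jump. In the product $HV$ the rates add and the factors
multiply. The two hypotheses of the theorem then say that $Y$ has the same rate and
the same factors as $HV$, so $Y=HV$ path by path. Beyond the definition of the
compensator, the only fact from martingale theory in the proof is that a nonnegative
local martingale has expectation at most its initial value.

The ingredients are not new. Working between jump times is the viewpoint of Davis
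\cite{D}. It was applied to portfolio problems by B\"auerle and Rieder \cite{BR}, by
way of dynamic programming, and to backward equations by Confortola, Fuhrman and Jacod
\cite{CFJ}. Our Lemma \ref{product} is the pathwise form of the identity in the proof
of \cite[Lemma 4.3]{JS}, and an elementary relative of Yor's product formula for
stochastic exponentials. The passage from the budget constraint to optimality,
including the bound on the negative part of the utility, is classical
\cite[Section 3.6]{KS}. Our contribution is the observation that this one identity
proves the whole theorem. No result of these papers is assumed below.

The note is organized as follows. Section 2 sets up the model, and Section 3 states the
assumption on the compensator. Section 4 contains the theorem and its proof. Section 5
gives an example showing that the formula for the value function, which the theorem
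provides at the given initial wealth, can fail at other initial wealths.

\section{Market model, wealth equation and utility maximization problem}

Fix a horizon $T>0$ and a probability space with a filtration $\Fil=(\calF_t)$
satisfying the usual conditions. Let $(\tau_n,\xi_n)_{n\ge1}$ be an adapted marked
point process with marks in a Borel subset $E$ of a Euclidean space, where
$0<\tau_1<\tau_2<\cdots$ and $\tau_n\to\infty$. Its counting measure is $N(dy,dt)$.
The interest rate $r_t$, the stock drift $\mu_t$ and the relative jump size
$f(t,y)>-1$ are predictable and uniformly bounded.

The constraint set $K\subset\R$ is closed and convex and contains $0$. The margin
payment function $g(t,\pi)$ is real-valued, predictable in $(\omega,t)$, and concave
and continuous in $\pi\in\R$, with $g(t,0)=0$. A \emph{portfolio process} is a
predictable $K$-valued process $\pi$, bounded below, with
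$\int_0^T\pi_t^2\,dt<\infty$ a.s. Given also a predictable consumption rate $c\ge0$
with $\int_0^T[g(t,\pi_t)^++c_t]\,dt<\infty$ a.s., the wealth $V=V^{x,\pi,c}$ starts
at $V_0=x>0$ and obeys
\begin{equation}\label{wealth}
dV_t=V_{t-}\Bigl\{[r_t+g(t,\pi_t)+\pi_t(\mu_t-r_t)]\,dt
+\pi_t\int_Ef(t,y)\,N(dy,dt)\Bigr\}-c_t\,dt .
\end{equation}
We write $(\pi,c)\in\calA(x)$ if \eqref{wealth} has a unique solution and that solution
is nonnegative.

Equation \eqref{wealth} can be read one path at a time. Say that a right-continuous
path $X$ on $[0,T]$ has \emph{type} $(b,m,c)$ if it is absolutely continuous on each of
the finitely many intervals into which the $\tau_n$ cut $[0,T]$, and
\[
\dot X_t=b_tX_t-c_t\ \text{ for a.e. }t,\qquad
X_{\tau_n}=m(\tau_n,\xi_n)\,X_{\tau_n-}\ \text{ for }\tau_n\le T .
\]
We call $b$ the \emph{rate}. Then \eqref{wealth} says that
\begin{equation}\label{typeV}
V\text{ has type }\bigl(r+g(\cdot,\pi)+\pi(\mu-r),\ 1+\pi f,\ c\bigr).
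\end{equation}
We use two facts from ordinary calculus.
\begin{enumerate}
\item[(U)] If $b$ and $c$ are integrable on $[0,T]$, exactly one path of type $(b,m,c)$
starts at a given value. It is found on one interval after another with the
integrating factor $\exp(-\int b)$, so it is adapted when the data are predictable.
\item[(P)] If $X$ has type $(b,m,c)$ and $H$ has type $(b',m',0)$, then $HX$ has type
$(b+b',mm',Hc)$. This is Leibniz's rule.
\end{enumerate}

Preferences are given by $U_1:[0,T]\times[0,\infty)\to[-\infty,\infty)$ and
$U_2:[0,\infty)\to[-\infty,\infty)$. Each of the functions $U=U_1(t,\cdot)$ and $U=U_2$
is finite, strictly increasing, strictly concave and $C^1$ on $(0,\infty)$, with
$U'(0+)=\infty$, $U'(\infty)=0$ and, as usual, $U(0)\le U(0+)$. Both $U_1$ and its
derivative in the second variable are continuous on $[0,T]\times(0,\infty)$. Let
$\tilde\calA(x)$ consist of the pairs in $\calA(x)$ with
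$\Exp[\int_0^TU_1(t,c_t)^-dt+U_2(V_T)^-]<\infty$. The problem is to attain
\begin{equation}\label{problem}
\vartheta(x):=\sup_{(\pi,c)\in\tilde\calA(x)}J(x;\pi,c),\qquad
J(x;\pi,c):=\Exp\Bigl[\int_0^TU_1(t,c_t)\,dt+U_2(V_T^{x,\pi,c})\Bigr].
\end{equation}

\section{Standing assumption: local characteristics}

As in \cite{JS}, we assume that $N$ has compensator
$\rho(dy,dt)=F_t(dy)\lambda_t\,dt$, with $\lambda$ a positive predictable process and
$F$ a predictable probability kernel. With the notation
\[
\Lambda_t(h):=\lambda_t\int_Eh(t,y)\,F_t(dy),
\]
this means that $\Exp\sum_{\tau_n\le T}h(\tau_n,\xi_n)=\Exp\int_0^T\Lambda_t(h)\,dt$ for
every predictable $h\ge0$. We recall three standard consequences; see
\cite[Chapter VIII]{B}.
\begin{enumerate}
\item[(C1)] $\int_0^T\lambda_t\,dt<\infty$ a.s. (Take $h=\mathbf 1_{\{t\le\tau_n\}}$.)
\item[(C2)] An equality or inequality between predictable maps holds a.s.\ at all the
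points $(\tau_n,\xi_n)$ with $\tau_n\le T$ if and only if it holds a.s.\ $\rho$-a.e.
(Take for $h$ the indicator of the set where it fails.)
\item[(C3)] If $h$ is predictable and $\int_0^T\Lambda_t(|h|)\,dt<\infty$ a.s., then
\[
\int_0^t\!\int_Eh\,d\tN:=\sum_{\tau_n\le t}h(\tau_n,\xi_n)-\int_0^t\Lambda_s(h)\,ds
\]
is a local martingale. (Stop when $\int_0^t\Lambda_s(|h|)\,ds$ reaches $1,2,\dots$)
\end{enumerate}

\section{Convex duality and main result}

The convex conjugate of the margin payment function is
\[
\tg(t,\zeta):=\sup_{\pi\in K}\,[g(t,\pi)-\pi\zeta]\ \ge0 .
\]
The set $\Theta$ of dual variables consists of the locally bounded predictable maps
$\varphi(t,y)$ which are a.s.\ positive $\rho$-a.e.\ and for which
\[
\zeta_t:=r_t-\mu_t-\Lambda_t(f\varphi)
\quad\text{satisfies}\quad
\sup_{t\le T}|\zeta_t|+\int_0^T\tg(t,\zeta_t)\,dt<\infty\ \text{ a.s.}
\]
We work with one $\varphi\in\Theta$ at a time and omit it from the notation. Its
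state-price density is the solution of
$dH_t=H_{t-}\{-[r_t+\tg(t,\zeta_t)]\,dt+\int_E(\varphi-1)\,d\tN\}$ with $H_0=1$. In
other words,
\begin{equation}\label{typeH}
H\text{ has type }\bigl(-r-\tg(\cdot,\zeta)-\Lambda(\varphi-1),\ \varphi,\ 0\bigr).
\end{equation}
The rate is integrable by (C1) and the multipliers are positive by (C2). Hence almost
every path of $H$ is positive and bounded away from $0$.

For a portfolio process $\pi$, put
\[
a_t:=\tg(t,\zeta_t)+\pi_t\zeta_t-g(t,\pi_t)\ \ge0,\qquad
\psi:=\varphi\,(1+\pi f)-1 .
\]

\begin{lemma}\label{product}
If $\varphi\in\Theta$ and $V$ solves \eqref{wealth}, then $HV$ has type
$\bigl(-a-\Lambda(\psi),\,1+\psi,\,Hc\bigr)$.
\end{lemma}

\begin{proof}
Apply (P) to \eqref{typeV} and \eqref{typeH}. Since $\mu-r=-\zeta-\Lambda(f\varphi)$,
the two rates add up to
\[
g(\cdot,\pi)-\pi\zeta-\tg(\cdot,\zeta)-\Lambda(\pi f\varphi+\varphi-1)
=-a-\Lambda(\psi).\qedhere
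\]
\end{proof}

\begin{lemma}\label{budget}
If $\varphi\in\Theta$ and $(\pi,c)\in\calA(x)$, then
$\Exp\bigl[H_tV_t+\int_0^tH_sc_s\,ds\bigr]\le x$ for all $t\le T$.
\end{lemma}

\begin{proof}
Let $Z:=HV\ge0$ and $h:=\psi Z_-$. By Lemma \ref{product}, $Z$ jumps by
$h(\tau_n,\xi_n)$ and $\dot Z=-\Lambda(h)-aZ-Hc$. Since $Z$ stays nonnegative, (C2)
gives $h\ge-Z_-$ $\rho$-a.e. Thus
$\Lambda(|h|)\le\Lambda(h)+2\lambda Z\le-\dot Z+2\lambda Z$ for a.e.\ $t$, and the last
function is a.s.\ integrable. By (C3),
\[
Z_t+\int_0^t(H_sc_s+a_sZ_s)\,ds=x+\int_0^t\!\int_Eh\,d\tN
\]
is a nonnegative local martingale. Its expectation is at most $x$ by Fatou's lemma, and
$aZ\ge0$.
\end{proof}

We now describe the candidate optimizer. Let $I_1(t,\cdot)$ and $I_2$ be the inverses of
the marginal utilities. For $z>0$ set
\begin{align*}
\calX(z)&:=\Exp\Bigl[\int_0^TH_tI_1(t,zH_t)\,dt+H_TI_2(zH_T)\Bigr],\\
\calK(z)&:=\Exp\Bigl[\int_0^TU_1(t,I_1(t,zH_t))\,dt+U_2(I_2(zH_T))\Bigr].
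\end{align*}
The proof below shows that $\calK(z)$ is well defined in $(-\infty,\infty]$. Let
$\widetilde\Theta$ be the set of $\varphi\in\Theta$ for which $\calX$ is finite
everywhere. For such $\varphi$, monotone and dominated convergence show that $\calX$ is
a decreasing bijection of $(0,\infty)$. Call its inverse $\calY$. Given $x>0$, define
\[
\hat c_t:=I_1(t,\calY(x)H_{t-}),\qquad G:=I_2(\calY(x)H_T),\qquad
Y_t:=\Exp\Bigl[H_TG+\int_t^TH_s\hat c_s\,ds\Bigm|\calF_t\Bigr].
\]
Writing $H_{t-}$ (with $H_{0-}=1$) makes $\hat c$ predictable and changes no time
integral. By construction,
\begin{equation}\label{cost}
\Exp\Bigl[H_TG+\int_0^TH_t\hat c_t\,dt\Bigr]=x .
\end{equation}
Finally, $\beta$ denotes the martingale representation coefficient of
$Y+\int_0^\cdot H\hat c\,ds$, that is, a predictable map with
$\int_0^T\Lambda_t(|\beta|)\,dt<\infty$ a.s.\ and
\begin{equation}\label{bsde}
Y_t+\int_0^tH_s\hat c_s\,ds=x+\int_0^t\!\int_E\beta\,d\tN,\qquad t\in[0,T].
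\end{equation}
As in \cite{JS}, the statement of the theorem presupposes this representation. It is
automatic when $\Fil$ is the completed natural filtration of $N$
\cite[Chapter VIII, T8]{B}.

\begin{theorem}[Junca and Serrano]\label{main}
Fix $x>0$. Let $\varphi\in\widetilde\Theta$, with $\beta$ as in \eqref{bsde}, and let
$\hpi$ be a portfolio process such that, almost surely,
\begin{align}
g(t,\hpi_t)-\hpi_t\zeta_t&=\tg(t,\zeta_t)
&&\text{for a.e. }t,\label{cond1}\\
Y_{t-}\bigl[\varphi(t,y)(1+\hpi_tf(t,y))-1\bigr]&=\beta(t,y)
&&\text{for $\rho$-a.e. }(t,y).\label{cond2}
\end{align}
Then \eqref{wealth} has a unique solution for $(\hpi,\hat c)$, and
\begin{itemize}
\item[(a)] $(\hpi,\hat c)$ belongs to $\tilde\calA(x)$ and attains the supremum in
\eqref{problem};
\item[(b)] $V^{x,\hpi,\hat c}=Y/H$;
\item[(c)] $\vartheta(x)=\calK(\calY(x))$.
\end{itemize}
\end{theorem}

\begin{proof}
We begin with (b). Almost surely, $g(\cdot,\hpi)$ is integrable by \eqref{cond1}, and
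$\hat c$ is integrable by \eqref{cost} because $\inf H>0$. By (U), the wealth equation
has a unique solution $\hat V$.

For the portfolio $\hpi$, the hypotheses read $a=0$ and $\beta=\psi Y_-$. By (C2) the
second identity also holds at the points $(\tau_n,\xi_n)$. Now \eqref{bsde} says that
$Y$ jumps by $\beta(\tau_n,\xi_n)$ and that $\dot Y=-\Lambda(\beta)-H\hat c$ in between.
Therefore
\[
Y\text{ has type }\bigl(-\Lambda(\psi),\,1+\psi,\,H\hat c\bigr).
\]
By Lemma \ref{product}, so does $H\hat V$. Both start at $x$, and the rate is
integrable, being the sum of the rates of $H$ and $\hat V$. Hence $H\hat V=Y$ by (U).
This proves (b). In particular $\hat V\ge0$ and $\hat V_T=G$, so
$(\hpi,\hat c)\in\calA(x)$.

For (a) and (c), put $z:=\calY(x)$. A concave function lies below its tangents, so each
utility $U$, with inverse marginal utility $I$, satisfies
\begin{equation}\label{tangent}
U(v)\le U(I(w))+w\,(v-I(w)),\qquad v\ge0,\ w>0 .
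\end{equation}
Taking $v=1$ gives $U_1(t,\hat c_t)\ge U_1(t,1)-zH_{t-}$ and $U_2(G)\ge U_2(1)-zH_T$.
Lemma \ref{budget} for the pair $(0,0)$ gives $\Exp H_t\le e^{T\|r\|_\infty}$. The
negative parts are therefore integrable, so $(\hpi,\hat c)\in\tilde\calA(x)$ and
$J(x;\hpi,\hat c)=\calK(z)$. For any $(\pi,c)\in\tilde\calA(x)$, \eqref{tangent} yields
\begin{equation}\label{compare}
\begin{split}
\int_0^TU_1(t,c_t)\,dt+U_2(V_T)\le{}&\int_0^TU_1(t,\hat c_t)\,dt+U_2(G)\\
&+z\Bigl[H_T(V_T-G)+\int_0^TH_t(c_t-\hat c_t)\,dt\Bigr].
\end{split}
\end{equation}
By Lemma \ref{budget} and \eqref{cost}, the bracket is integrable with nonpositive mean.
Hence $J(x;\pi,c)\le\calK(z)=J(x;\hpi,\hat c)$, which proves (a) and (c).
\end{proof}

\begin{remark}
Conditions \eqref{cond1} and \eqref{cond2} are (4.12) and (4.13) of \cite{JS}. We need
the first only for a.e.\ $t$, and we have cleared denominators in the second. The lower
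bound and square integrability in our definition of a portfolio process are the
conditions under which \cite{JS} poses the wealth equation. The further hypothesis
there, that this equation is solvable for $(\hpi,\hat c)$, has become a conclusion.
Part (c) is written in \cite{JS} as $\vartheta=\calK\circ\calY$ and is proved there, as
here, at the fixed $x$. The next section shows that it must be read in this way.
\end{remark}

\section{An example}

This section is not needed for the proof. Let $T=1$ and let $N$ be a Poisson process of
rate $1$ in its completed natural filtration, so that $E$ is a single point. Take
$r=\mu=g=0$, $f=1$, $K=[0,1]$, and
\[
U_1(t,v)=\ln v,\qquad
U_2(v)=\begin{cases}1-1/v,&v<1,\\ \ln v,&v\ge1.\end{cases}
\]
Then $I_2(w)=\max\{w^{-1},w^{-1/2}\}$. For $\varphi=\frac12$ we find $\zeta=-\frac12$,
$\tg(t,\zeta_t)=\frac12$ and $H_t=2^{-N_t}$. Hence
\[
\calX(z)=z^{-1}+\Exp\max\bigl\{z^{-1},(H_1/z)^{1/2}\bigr\}<\infty .
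\]
At $x=\calX(1)=2$ we have $Y_t=2-t$ and $\beta=0$, and $\hpi=1$ satisfies \eqref{cond1}
and \eqref{cond2}. By Theorem \ref{main}, holding only the stock is optimal, with
consumption $2^{N_{t-}}$ and wealth $(2-t)2^{N_t}$.

Keep the same $\varphi$ and consider the initial wealth
\[
x':=\calX(2)=1+e^{-1}\bigl(2^{-1/2}-\tfrac12\bigr)<\tfrac12+2^{-1/2}.
\]
The upper semicontinuous function $\ln u+U_2(v)-2(u+v)$ attains its maximum only at
$(\frac12,2^{-1/2})$. On the compact segment $\{u,v\ge0,\ u+v=x'\}$ it therefore stays
below this maximum by some $\delta>0$.

Inequality \eqref{compare} uses neither \eqref{cond1} nor \eqref{cond2}, so it applies
to $x'$, with $z=2$. On the event $\{N_1=0\}$ we have $H\equiv1$,
$\hat c\equiv\frac12$ and $G=2^{-1/2}$, while every pair in $\tilde\calA(x')$ satisfies
$\int_0^1c_t\,dt+V_1=x'$. By Jensen's inequality
$\int_0^1\ln c_t\,dt\le\ln\int_0^1c_t\,dt$, so on this event \eqref{compare} holds with
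a margin of at least $\delta$. Since $\Exp N_1<\infty$, the number $\calK(2)$ is finite.
Taking expectations gives
\[
\vartheta(x')\le\calK(2)-\delta/e<\calK(\calY(x')).
\]

\begin{thebibliography}{99}

\bibitem{BR} N. B\"auerle and U. Rieder, \emph{MDP algorithms for portfolio
optimization problems in pure jump markets}, Finance Stoch. \textbf{13} (2009),
591--611.

\bibitem{B} P. Br\'emaud, \emph{Point Processes and Queues: Martingale Dynamics},
Springer, 1981.

\bibitem{CFJ} F. Confortola, M. Fuhrman and J. Jacod, \emph{Backward stochastic
differential equation driven by a marked point process: an elementary approach with an
application to optimal control}, Ann. Appl. Probab. \textbf{26} (2016), 1743--1773.

\bibitem{CL} D. Cuoco and H. Liu, \emph{A martingale characterization of consumption
choices and hedging costs with margin requirements}, Math. Finance \textbf{10} (2000),
355--385.

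\bibitem{CK} J. Cvitani\'c and I. Karatzas, \emph{Convex duality in constrained
portfolio optimization}, Ann. Appl. Probab. \textbf{2} (1992), 767--818.

\bibitem{D} M. H. A. Davis, \emph{Piecewise-deterministic Markov processes: a general
class of non-diffusion stochastic models}, J. Roy. Statist. Soc. Ser. B \textbf{46}
(1984), 353--388.

\bibitem{HP} H. He and N. D. Pearson, \emph{Consumption and portfolio policies with
incomplete markets and short-sale constraints: the infinite dimensional case},
J. Econom. Theory \textbf{54} (1991), 259--304.

\bibitem{JS} M. Junca and R. Serrano, \emph{Utility maximization in jump models driven
by marked point processes and nonlinear wealth dynamics}, arXiv:1411.1103.

\bibitem{JS2} M. Junca and R. Serrano, \emph{Utility maximization in a multidimensional
semimartingale model with nonlinear wealth dynamics}, Math. Financ. Econ. \textbf{15}
(2021).

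\bibitem{KLSX} I. Karatzas, J. P. Lehoczky, S. E. Shreve and G.-L. Xu, \emph{Martingale
and duality methods for utility maximization in an incomplete market}, SIAM J. Control
Optim. \textbf{29} (1991), 702--730.

\bibitem{KS} I. Karatzas and S. E. Shreve, \emph{Methods of Mathematical Finance},
Springer, 1998.

\bibitem{LS} O. L\'opez and R. Serrano, \emph{Martingale approach to optimal
portfolio-consumption problems in Markov-modulated pure-jump models}, arXiv:1406.3112.

\bibitem{ML} D. Michelbrink and H. Le, \emph{A martingale approach to optimal
portfolios with jump-diffusions}, SIAM J. Control Optim. \textbf{50} (2012), 583--599.

\bibitem{SC} R. Serrano and C. Castillo, \emph{ALM for insurers with multiple
underwriting lines and portfolio constraints: a Lagrangian duality approach},
arXiv:1810.08466.

\end{thebibliography}
\end{document}
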